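# The k-Support Norm and Theta Bodies of Cardinality and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The unit ball of the $k$-support norm is the convex hull of the $k$-sparse unit vectors. Its spectral counterpart is the convex hull of the matrices of rank at most $k$ and unit Frobenius norm. Both generating sets are algebraic, and we ask whether the sum-of-squares (theta body) hierarchy, applied in the original variables, finds these norms. In dimension $n>k$ it does so for $k\le2$, and at no level for $k\ge3$. Level $t$ gives only the Euclidean ball when $t\le k/2$, and is within a factor of two when $t\ge k$. For $k\ge3$, $n\ge2k$ and $t\ge k$, its worst-case relative error is of order exactly $(k/t)^2$, with absolute constants. Each statement holds for both cardinality and rank.

## 1. Introduction

Convex surrogates for cardinality and rank are usually derived by hand. The $k$-support norm was obtained in this way in [1], and its spectral version in [4, 12]. Eriksson, Pham, Chin and Reid [4] compute both as Fenchel biconjugates. They place them in a table of four convex envelopes, in which cardinality and rank correspond to each other over the $l_\infty$ and $l_2$ domains.

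There is also a general procedure for computing convex hulls. The *theta bodies* of an algebraic set [7, 10] are semidefinite relaxations of its hull, and level $t$ keeps the linear inequalities that can be certified by squares of polynomials of degree $t$. A rank bound is a system of polynomial equations, namely the vanishing of minors, and so is a cardinality bound. Does this procedure find the $k$-support norm? If not, how close does it come, and do cardinality and rank still behave alike? The norm itself has a small semidefinite representation [8], so the answer measures what is lost by expressing the constraint through minors.

The closest earlier result is due to Rauhut and Stojanac [15], who showed that for $k=1$ the first theta body is the nuclear norm ball. That work and [16] go on to rank-one tensors. We know of no corresponding result for $k\ge2$. Singularities can prevent exactness [6, 14], but our sets lie on a sphere and so have no convex-singular points in the sense of [6].

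Convergence rates have been studied extensively for other sets. On the whole sphere in $\mathbb R^n$, Fang and Fawzi [5] proved the rate $O(n^2/t^2)$ for forms of fixed degree, once $t$ exceeds a multiple of $n$. Rates of order $t^{-4}$ have since been obtained on the hypercube and other simple sets [18]. The bounds for general compact sets depend on the dimension and on Łojasiewicz exponents [2]. Lower bounds go back to Stengle [17], and the exact order $t^{-2}$ is known for certain univariate and cusp problems [9].

This paper makes three contributions. Firstly, we show that the hierarchy is exact at some level if and only if $k\le2$. Secondly, we show that level $k$ is within a factor of two in every dimension. Finally, we prove the dimension-free rate $O(k^2/t^2)$, together with a matching lower bound for $k\ge3$ and $n\ge2k$. The lower bounds are proved for cardinality and the upper bounds for rank, which extends the correspondence of [4] to the hierarchy.

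## 2. The k-support Norm and its Theta Bodies

Fix $1\le k<n$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. Let

$$\mathcal C=\{x\in\mathbb R^n \mid \|x\|_0\le k,\ \|x\|=1\},\qquad \mathcal D=\{X\in\mathbb R^{n\times n}\mid \operatorname{rank}X\le k,\ \|X\|=1\}.$$

Their convex hulls are the unit balls of the $k$-support norm and the spectral $k$-support norm. Their support function $\|\cdot\|_{(k)}$ is the $l_2$-norm of the $k$ largest entries in magnitude, respectively of the $k$ largest singular values [1, 4].

**Definition 2.1** *Let $V$ be $\mathcal C$ or $\mathcal D$, and let $t\ge1$. Let $\Sigma_t$ be the cone of functions on $V$ that are sums of squares of polynomials of degree at most $t$. Put*

$$h_t(Y)=\inf\{\lambda\mid \lambda-\langle Y,\cdot\rangle\in\Sigma_t\},\qquad \mathrm{TH}_t(V)=\{X\mid\langle Y,X\rangle\le h_t(Y)\text{ for all }Y\}.$$

*The **error** $\varepsilon_t(V)$ is the least $\varepsilon$ such that $\mathrm{TH}_t(V)\subseteq(1+\varepsilon)\operatorname{conv}V$.*

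These are the theta bodies of the vanishing ideal of $V$. The function $h_t$ is sublinear, and $\|Y\|_{(k)}\le h_t(Y)\le\|Y\|$. The second inequality holds because $1-\langle Y,X\rangle=\frac12\|X-Y\|^2$ when $\|Y\|=1$. Hence $h_t$ is the support function of $\mathrm{TH}_t(V)$, and

$$1+\varepsilon_t(V)=\max\{h_t(Y)\mid \|Y\|_{(k)}=1\}.$$

A certificate on $\mathcal D$ can be restricted to diagonal matrices. Thus $h_t(y)\le h_t(\operatorname{diag}y)$, and

$$\varepsilon_t(\mathcal C)\le\varepsilon_t(\mathcal D).\tag{1}$$

**Theorem 2.1** *There are absolute constants $c,C>0$ such that the following hold for all $1\le k<n$, both for $V=\mathcal C$ and for $V=\mathcal D$.*

*(a) If $2t\le k$, then $\mathrm{TH}_t(V)$ is the Euclidean unit ball, so $\varepsilon_t(V)=\sqrt{n/k}-1$.*

*(b) If $k\le2$ and $t\ge k$, then $\varepsilon_t(V)=0$.*

*(c) If $t\ge k$, then $1+\varepsilon_t(V)\le\sqrt{1+e}<2$.*

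*(d) If $k\ge3$ and $t\ge k$, then*

$$c\,\frac{k\min(k,n-k)}{t^2}\le\varepsilon_t(V)\le C\,\frac{k^2}{t^2}.$$

The error is nonincreasing in $t$, so no level is exact when $k\ge3$. If also $n\ge2k$, the level needed for an error $\varepsilon\le1/3$ is $\Theta(k/\sqrt\varepsilon)$. By (1), it suffices to prove the lower bounds for $\mathcal C$ (section 3) and the upper bounds for $\mathcal D$ (sections 4 and 5).

### 2.1. Two Reductions

On $\mathcal D$ the function $h_t$ is convex and depends only on the singular values $y_1\ge\dots\ge y_n$ of $Y$. Moreover, $\operatorname{diag}(y)$ is a convex combination of the matrices $\operatorname{diag}(y_1,\dots,y_k,\pm y_k,\dots,\pm y_k)$. For upper bounds we may therefore assume that

$$Y=\eta I+H,\qquad k\eta^2+\operatorname{tr}(H^2+2\eta H)=1,\tag{2}$$

where $\eta\ge0$ and $H$ is nonnegative and diagonal, with $H_{ii}=0$ for $i\ge k$.

A *pseudo-expectation of level $t$* is a linear functional $E$, defined on the polynomial functions of degree at most $2t$ on $\mathcal D$, that is nonnegative on $\Sigma_t$ and has $E1=1$. The constant $\sum_{j\le t}\|X\|^{2j}$ has a positive definite Gram matrix, so $1$ is interior to $\Sigma_t$. Separation then gives

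$$h_t(Y)=\sup_E E\langle Y,X\rangle.$$

On complex vector- or matrix-valued polynomial functions of degree at most $t$, the form $E\langle A,B\rangle$ is positive semidefinite. We write $\|A\|_E$ for its seminorm. The degree of a function on $\mathcal D$ always means the least degree of a polynomial representing it.

### 2.2. Comparison with the $l_\infty$ Domain

The other two envelopes in the table of [4] behave quite differently. Their extreme points are the partial isometries of rank $k$, given by $XX^TX=X$ and $\|X\|^2=k$, and the diagonal matrices among these. With $P=XX^T$ we have

$$k-\operatorname{tr}X=\tfrac12\|P-X\|^2,\qquad 1-X_{ii}=\tfrac12\|e_i-X^Te_i\|^2+\tfrac12\|e_i-Pe_i\|^2.$$

These certify $\langle\eta I+H,X\rangle\le k\eta+\operatorname{tr}H$. By the first reduction above, level 2 is then exact for every $k$. Table 1 summarises the comparison.

| Domain of entries or singular values | Bound | First exact level, cardinality | First exact level, rank |
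|---|---|---|---|
| $l_\infty$ ball | any $k$ | at most 2 | at most 2 |
| $l_2$ ball | $k=1$ | 1 | 1 [15] |
| $l_2$ ball | $k=2$ | 2 | 2 |
| $l_2$ ball | $k\ge3$ | none | none |

Table 1. Theta bodies of the extreme points of the four envelopes, for $n>k$.

## 3. Theta Bodies of Cardinality

### 3.1. Low Levels

*Proof of theorem 2.1(a).* Let a polynomial of degree at most $2t\le k$ vanish on $\mathcal C$. Its even and odd parts then vanish on $\mathcal C$ too. Homogenizing them with $\|x\|^2$ gives forms of degree at most $k$ that vanish on all $k$-sparse vectors. Each of their monomials involves at most $k$ variables, so these forms are zero.

Every certificate on $\mathcal C$ therefore holds on the whole sphere, and $h_t(y)=\|y\|$. The matrix case follows from $h_t(y)\le h_t(\operatorname{diag}y)\le\|y\|$. ∎

### 3.2. A Lower Bound at Every Level

Near a coordinate vector, $\mathcal C$ looks like the cone of $(k-1)$-sparse vectors. At distances much smaller than $k/t$, a certificate of level $t$ is close to one of level $\lfloor(k-1)/2\rfloor$, which cannot detect the sparsity. We make this quantitative with the symmetrization of Minsky and Papert [13].

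**Proposition 3.1** *If $k\ge3$ and $t\ge k$, then $\varepsilon_t(\mathcal C)\ge c\,k\min(k,n-k)/t^2$.*

*Proof.* Let $R\ge2$ be a large absolute constant, and set

$$\kappa=k-1,\quad N=\min(n-1,2\kappa),\quad d=\lfloor\kappa/2\rfloor,\quad \rho=\frac{\kappa}{Rt},\quad\gamma=5e^\kappa R^{-d}.$$

Since $\kappa\ge2$ we have $d\ge\kappa/3$. We can therefore choose $R$ so that, for all such $\kappa$,

$$7\cdot16^\kappa\gamma\le\frac1{8\kappa}.\tag{3}$$

Let $y$ have first entry $\cos\rho$, then $N$ entries equal to $\sin\rho/\sqrt\kappa$, and then zeros. As $\rho\le1/R$, we have $\|y\|_{(k)}=1$. Suppose that

$$1+\varepsilon-\langle y,x\rangle=\|Q(x)\|^2\quad\text{on }\mathcal C,$$

where $Q$ is a real vector polynomial of degree at most $t$. We show that $\varepsilon\ge\rho^2(N-\kappa)/(8\kappa)$. This proves the proposition, because $N-\kappa=\min(n-k,k-1)$. We may assume $\varepsilon\le\rho^2$.

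*Truncation.* Define an entire function of $z\in\mathbb R^N$ by

$$G(z)=Q\Big(\cos\|z\|,\ \frac{\sin\|z\|}{\|z\|}z,\ 0\Big),$$

and let $G_d$ be its Taylor polynomial of degree $d$. For a $\kappa$-sparse unit vector $u$, the function $q(\zeta)=G(\zeta u)$ is a trigonometric polynomial of degree at most $t$. For real $\zeta$,

$$\|q(\zeta)\|^2\le\varepsilon+1-\cos\rho\cos\zeta+\rho|\zeta|\le2(\rho^2+\zeta^2).$$

The function $e^{it\zeta}q(\zeta)/(\zeta+i\rho)$ is analytic in the upper half-plane and tends to zero at infinity there. By the maximum principle and conjugation,

$$\|q(\zeta)\|\le\sqrt2\,(|\zeta|+\rho)\,e^{t|\zeta|}\qquad(\zeta\in\mathbb C).$$

Apply Cauchy's estimates on the circle $|\zeta|=R\rho=\kappa/t$. For $|\zeta|\le\rho$, the terms of $q$ of degree above $d$ contribute at most $\sqrt2\,\frac{R+1}{R-1}\,e^\kappa R^{-d}\rho\le\gamma\rho$. So for real $\kappa$-sparse $z$ with $\|z\|\le\rho$, where $\|G(z)\|\le2\rho$, we get

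$$\big|\,\|G_d(z)\|^2-\|G(z)\|^2\big|\le5\gamma\rho^2.\tag{4}$$

*Symmetrization.* For $S\subseteq\{1,\dots,N\}$ let $z_S=(\rho/\sqrt\kappa)\mathbf 1_S$. Let $p(s)$ be the average of $\|G_d(z_S)\|^2$ over $|S|=s$. A monomial in $j$ distinct variables averages to a multiple of $\binom sj$. Hence $p$ is a polynomial of degree at most $2d\le\kappa$, and $p(N)\ge0$.

For $|S|=s\le\kappa$ we have $\|G(z_S)\|^2=\varepsilon+F(\rho^2s/\kappa)$, where

$$F(v)=1-\cos\rho\cos\sqrt v-\frac{\sin\rho}{\rho}\sqrt v\sin\sqrt v.$$

The coefficient of $v^j$, $j\ge1$, is at most $2/(2j-1)!$ in magnitude. The Taylor polynomial $F_\kappa$ of degree $\kappa$ thus satisfies $|F-F_\kappa|\le\rho^{2\kappa+2}\le\gamma\rho^2$ on $[0,2\rho^2]$. By (4), the polynomial $p(s)-\varepsilon-F_\kappa(\rho^2s/\kappa)$, of degree at most $\kappa$, is bounded by $6\gamma\rho^2$ at $s=0,\dots,\kappa$.

*Extrapolation.* At $s=N$, the Lagrange basis polynomials for these nodes have total magnitude

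$$\sum_{j=0}^\kappa\binom Nj\binom{N-j-1}{\kappa-j}\le4^N\le16^\kappa.$$

Together with (3), this gives

$$0\le p(N)\le\varepsilon+F(\rho^2N/\kappa)+\frac{\rho^2}{8\kappa}.$$

Finally $F(\rho^2)=0$, and $F'\to-\frac12$ uniformly on $[0,2\rho^2]$ as $\rho\to0$. For large $R$ it follows that $F(\rho^2N/\kappa)\le-\rho^2(N-\kappa)/(4\kappa)$. Since $N-\kappa\ge1$, the claim follows. ∎

## 4. Theta Bodies of Rank

### 4.1. Ranks One and Two

*Proof of theorem 2.1(b).* The case $k=1$ is in [15]. There (2) gives $Y=I$, and a certificate is $1-\operatorname{tr}X=\frac12(1-\operatorname{tr}X)^2+\frac14\|X-X^T\|^2$.

For $k=2$, (2) gives $Y=\operatorname{diag}(a,b,\dots,b)$ with $a\ge b\ge0$ and $a^2+b^2=1$. Let $u$ be a column of $X$. Put $\phi_{ijl}=u_iX_{jl}-u_jX_{il}$ and $\|\phi\|^2=\sum_{i<j}\sum_l\phi_{ijl}^2$. For $r\in[-1,1]$ define the vector $\psi(r)$ by

$$\psi_1(r)=\sum_j\phi_{1jj},\qquad\psi_i(r)=\phi_{i11}+r\sum_{j\ge2}\phi_{ijj}\quad(i\ge2).$$

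Let $Z=\operatorname{diag}(b,a,\dots,a)$, so that $Y^2+Z^2=I$. Direct expansion gives

$$\|\phi\|^2=\|u\|^2-\|X^Tu\|^2,\qquad\langle Zu,\psi(b/a)\rangle=\|u\|^2\langle Y,X\rangle-\langle X^Tu,Yu\rangle,$$

and therefore

$$2\|u\|^2(1-\langle Y,X\rangle)=\|X^Tu-Yu\|^2+\|Zu-\psi(b/a)\|^2+\big[\|\phi\|^2-\|\psi(b/a)\|^2\big].\tag{5}$$

We claim that $\|\phi\|^2-\|\psi(r)\|^2\in\Sigma_2$. All columns of $X$ lie in a plane, so $\phi_{ijl}=\omega_{ij}v_l$ for some skew matrix $\omega$ and vector $v$. The identity $\|v\|^2\sum_{i<j}\omega_{ij}^2=\|\omega v\|^2+\|\omega\wedge v\|^2$ reads

$$\|\phi\|^2-\|\psi(1)\|^2=\sum_{i<j<l}(\phi_{ijl}+\phi_{jli}+\phi_{lij})^2.$$

Changing the sign of $v_1$ gives the claim for $r=-1$. For other $r$ it follows from

$$\|\psi(r)\|^2=\tfrac{1+r}2\|\psi(1)\|^2+\tfrac{1-r}2\|\psi(-1)\|^2-\tfrac{1-r^2}4\|\psi(1)-\psi(-1)\|^2.$$

Summing (5) over the columns of $X$ shows that $1-\langle Y,X\rangle\in\Sigma_2$. ∎

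### 4.2. Symmetric Functions of the Singular Values

From now on $\xi_1,\dots,\xi_n$ are the eigenvalues of $XX^T$, with orthonormal eigenvectors $u_1,\dots,u_n$. On $\mathcal D$ the eigenvalues sum to one and at most $k$ are nonzero. We therefore discard from every polynomial in $\xi$ the monomials that involve more than $k$ variables.

We call $F=\sum_\alpha c_\alpha\xi^\alpha$ *$(A,B)$-dominated* if its remaining coefficients satisfy

$$|c_\alpha|\le A\prod_i\frac{B^{2\alpha_i}}{(2\alpha_i)!}.$$

The right side is the coefficient of $\xi^\alpha$ in $A\prod_i\cosh(B\sqrt{\xi_i})$.

**Lemma 4.1** *Let $E$ have level $t$, and let $F=\sum_\alpha c_\alpha\xi^\alpha$ be symmetric, of degree at most $t$ in $\xi$.*

*(a) If $F$ is homogeneous of degree $q$, then $|EF|\le\max_\alpha|c_\alpha|\,\alpha!/q!$.*

*(b) If $F$ is $(A,B)$-dominated and has no terms of degree at most $D$, for an integer $D\ge2eB\sqrt k$, then $|EF|\le A\,4^{-D}$.*

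*Proof.* (a) Let $X_r=XX^TX\cdots$ have $r$ factors, so that $X_rX_r^T=(XX^T)^r$. For a partition $\lambda=(\lambda_1,\dots,\lambda_l)$ of $q$, sum $\|a_1\wedge\dots\wedge a_l\|^2$ over all choices of a column $a_s$ from each $X_{\lambda_s}$. The sum depends only on the matrices $(XX^T)^{\lambda_s}$. In the basis $u_i$ it equals the sum of $\prod_s\xi_{i_s}^{\lambda_s}$ over distinct $i_1,\dots,i_l$.

Hence the monomial symmetric function $m_\lambda(\xi)$ lies in $\Sigma_q$. The numbers $(q!/\lambda!)\,Em_\lambda$ are thus nonnegative, and they sum to $E(\sum_i\xi_i)^q=1$. This proves (a).

(b) We have $\alpha_i!/(2\alpha_i)!\le1/\alpha_i!$, and $q!/\alpha!\le k^q$ when $\alpha$ has at most $k$ nonzero entries. By (a), the terms of degree $q>D$ contribute at most

$$A\,\frac{(B^2k)^q}{q!^2}\le A\Big(\frac{eB\sqrt k}q\Big)^{2q}\le A\,4^{-q}.$$

Now sum over $q$. ∎

### 4.3. A Factor of Two at Level k

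A rank bound limits the degree of a characteristic polynomial. The next lemma turns this limit into an inequality.

**Lemma 4.2** *Let $g$ be a polynomial of degree at most $k$ with coefficients in a complex semi-inner product space, and let $A,a>0$. If $\|g(\beta)\|^2\le A(1+a\beta^2)^k$ for all real $\beta$, then $\|g'(0)\|\le k\sqrt{Aa}$.*

*Proof.* The function $G(\theta)=\cos^k\theta\;g(\tan\theta/\sqrt a)$ is a trigonometric polynomial of degree at most $k$ and norm at most $\sqrt A$. Apply Bernstein's inequality $\sup|f'|\le k\sup|f|$ to $f=\langle G,G'(0)\rangle$, and use $G'(0)=g'(0)/\sqrt a$. ∎

**Proposition 4.1** *If $E$ has level $t\ge k$ and $Y$ is as in (2), then $\|\langle Y,X\rangle\|_E\le\sqrt{1+e}$. In particular, theorem 2.1(c) holds.*

*Proof.* On $\mathcal D$, the polynomial $g(\beta)=\det(I+i\beta X)$ has degree at most $k$. With $\Lambda^lX$ the $l$-th exterior power of $X$,

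$$|g(\beta)|^2=\det(I+\beta^2X^2)=\sum_{l\le k}\beta^{2l}\Big(\|\Lambda^lX\|^2-\tfrac12\|\Lambda^lX-\Lambda^lX^T\|^2\Big).$$

Here $\|\Lambda^lX\|^2$ is the $l$-th elementary symmetric function of $\xi$. By lemma 4.1(a),

$$E\|\Lambda^lX\|^2\le\frac1{l!}\le\binom kl\Big(\frac ek\Big)^l.$$

Thus $\|g(\beta)\|_E^2\le(1+e\beta^2/k)^k$, and lemma 4.2 gives $\|\operatorname{tr}X\|_E\le\sqrt{ek}$. Lagrange's identity gives $\|\langle H,X\rangle\|_E\le\|H\|$. Since $\|H\|^2+k\eta^2\le1$,

$$\|\langle Y,X\rangle\|_E\le\|H\|+\eta\sqrt{ek}\le\sqrt{1+e}.\qquad∎$$

## 5. Efficiently Certifying the Spectral k-support Norm

It remains to prove the upper bound in theorem 2.1(d). For $T\subseteq\{1,\dots,n\}$, let $P_T$ be the orthogonal projection onto the span of the $u_i$ with $i\in T$, and let $Q_T=I-P_T$. For $Y$ as in (2), expansion gives

$$\|P_T(X-Y)\|^2+\|Q_T(X-H)\|^2+2\eta\|Q_TH^{1/2}\|^2=2-2\langle Y,X\rangle+\eta^2(|T|-k)+2\eta\operatorname{tr}(Q_TX).\tag{6}$$

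If $|T|=k$ and $T$ contains the support of $\xi$, this certifies $\langle Y,X\rangle\le1$ exactly. That is the mechanism behind formulations which carry the projection as an extra variable [3]. As a function of $X$, however, the projection is discontinuous.

We instead average (6) over $T$ with polynomial weights. Up to truncation, each $u_i$ is left out independently, with probability given by a Fejér kernel in $\sqrt{\xi_i}$. As in the theory of determinantal processes [11], we represent subspaces in the exterior algebra. Put

$$\omega_T=\bigwedge_{i\notin T}u_i.$$

### 5.1. The Weights

For a power series $f$, let $\bar f$ and $f_+$ be obtained by taking conjugates and absolute values of the coefficients. We write $\ll$ for coefficientwise inequality, and note that $\cosh(a\sqrt\xi)\cosh(b\sqrt\xi)\ll\cosh((a+b)\sqrt\xi)$ for $a,b\ge0$. With $\operatorname{sinc}v=\sin v/v$ and $\delta\ge0$, let

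$$\theta_\delta(\xi)=\frac{1-\operatorname{sinc}^2\sqrt\xi+\delta\sin^2\sqrt\xi}{1+\delta}.$$

**Lemma 5.1** *There is an absolute constant $C_0$ such that for every $\delta\ge0$ there are entire functions $f,p$ with*

$$f\bar f=1-\theta_\delta,\qquad\xi\,p\bar p=\theta_\delta,\qquad(1+\xi)f_+^2+\xi p_+^2\ll\cosh(C_0\sqrt\xi).$$

*Proof.* Take $f=(\operatorname{sinc}\sqrt\xi+i\sqrt\delta\cos\sqrt\xi)/\sqrt{1+\delta}$. Then $f_+\ll\cosh\sqrt\xi$.

The entire function $A(\xi)=\theta_\delta(\xi)/\xi$ is positive on the whole real line, because $\theta_\delta(\xi)$ has the sign of $\xi$ and $A(0)\in[\frac13,1]$. Also $|A(\xi)|=O(e^{2\sqrt{|\xi|}})$, uniformly in $\delta$. So $A$ has no zeros in a fixed disc about the origin, and by Jensen's formula it has $O(\sqrt r)$ zeros of modulus at most $r$. Its zeros $\zeta_j$ in the upper half-plane, ordered by modulus, therefore satisfy $|\zeta_j|\ge j^2/C_1^2$ with $C_1$ absolute.

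By Hadamard's factorization theorem, $A=p\bar p$ with $p=\sqrt{A(0)}\prod_j(1-\xi/\zeta_j)$. Moreover,

$$p_+\ll\prod_j(1+C_1^2\xi/j^2)\ll\cosh(\pi C_1\sqrt\xi).$$

The last assertion now follows from $1+2\xi\ll\cosh(2\sqrt\xi)$. ∎

Let $t\ge8k$, and set

$$D=\lfloor t/8\rfloor,\qquad\tau=4^{-D},\qquad m=\frac D{2eC_0\sqrt k}.\tag{7}$$

Note that $4D+3k\le t$.

**Proposition 5.1** *There are polynomials $w_T(\xi)$, divisible by $\prod_{i\in T}\xi_i$, with the following properties. Here $w=\sum_Tw_T$, and $E$ is any pseudo-expectation of level $t$.*

*(a) For each $j\le k$ there is a complex polynomial matrix $\Psi_j(X)$, of degree at most $2D+k$, with $\Psi_j\Psi_j^*=\sum_{|T|=j}w_T\,\omega_T\omega_T^*$.*

*(b) $\|w-1\|_E\le\tau$.*

*(c) For all $\delta\ge0$ and real $\beta$,*

$$E\sum_Tw_T(1+\beta^2)^{|T|}\prod_{i\notin T}(1+\delta\beta^2m^2\xi_i)\le(1+3\tau)\big(1+(1+\delta)\beta^2\big)^k.$$

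*Proof.* For each $\delta\ge0$ take $f,p$ from lemma 5.1. Let $a_T$ be the Taylor polynomial of degree $D$ of

$$\prod_{i\in T}m\,p(m^2\xi_i)\prod_{i\notin T}f(m^2\xi_i),$$

and put $w_T^\delta=|a_T|^2\prod_{i\in T}\xi_i$. The required weights are $w_T=w_T^0$. We prove (a) and (b) for every $\delta$, since (c) needs this.

(a) The polynomial $a_T$ is symmetric in the variables inside $T$, and in those outside. It is therefore a polynomial in the power sums $\sum_{i\in T}\xi_i^r$ and $\operatorname{tr}(XX^T)^r$, of weighted degree at most $D$, and this polynomial depends only on $j=|T|$.

The first power sum is the eigenvalue on $u_T=\bigwedge_{i\in T}u_i$ of the derivation of $\Lambda^j\mathbb R^n$ induced by $(XX^T)^r$. Substituting these commuting operators gives a polynomial operator $M_j(X)$, of degree at most $2D$, with $M_ju_T=a_Tu_T$. Take $\Psi_j=\star M_j\Lambda^jX$, where the Hodge star $\star$ is a fixed isometry sending $u_T$ to $\pm\omega_T$.

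(b) For $\lambda\ge1$ and $\nu\ge0$, consider the symmetric polynomial

$$F^\delta(\lambda,\nu)=\sum_Tw_T^\delta\,\lambda^{|T|}\prod_{i\notin T}(1+\nu m^2\xi_i).$$

After discarding monomials as in section 4.2, it has degree at most $2D+k$. Up to degree $D$ it agrees with

$$\prod_i\Big[\lambda\,\theta_\delta(m^2\xi_i)+\big(1-\theta_\delta(m^2\xi_i)\big)(1+\nu m^2\xi_i)\Big].\tag{8}$$

Its coefficients are bounded by those of $\prod_i\varphi(m^2\xi_i)$, where $\varphi=\lambda\xi p_+^2+(1+\nu\xi)f_+^2$. The constant term of $\varphi$ is 1, and its other coefficients are at most $\max(\lambda,\nu)$ times those of $\cosh(C_0\sqrt\xi)$. Hence $F^\delta(\lambda,\nu)$ is $(\max(\lambda,\nu)^k,C_0m)$-dominated.

Now $w^\delta=F^\delta(1,0)$, and in this case (8) equals 1. So $(w^\delta-1)^2$ is $(1,2C_0m)$-dominated, has degree at most $4D+2k$, and has no terms of degree at most $2D$. Lemma 4.1(b) gives $E(w^\delta-1)^2\le\tau^2$.

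(c) Let $\mu=1+(1+\delta)\beta^2$. For both $F^0(1+\beta^2,\delta\beta^2)$ and $F^\delta(\mu,0)$, the factors in (8) equal $1+(1+\delta)\beta^2\theta_\delta(m^2\xi_i)$. Their difference thus has no terms of degree at most $D$, and it is $(2\mu^k,C_0m)$-dominated. By lemma 4.1(b),

$$EF^0(1+\beta^2,\delta\beta^2)\le EF^\delta(\mu,0)+2\tau\mu^k.$$

By (a), each sum $\sum_{|T|=j}w_T^\delta$ with $j\le k$ lies in $\Sigma_t$, and the sums with $j>k$ vanish on $\mathcal D$. Therefore $EF^\delta(\mu,0)\le\mu^kEw^\delta\le(1+\tau)\mu^k$. ∎

### 5.2. A Determinant Identity

The last term of (6) is a trace over a space of large dimension. To bound it independently of $n$, we need a version of the identity in proposition 4.1 that is relative to a subspace.

Let $\Lambda(M)$ be the operator induced by a matrix $M$ on the exterior algebra. Let $J$ be contraction with the 2-form $s(v,v')=v^T(X^T-X)v'$. The operator $J$ is linear in $X$. On $\mathcal D$ we have $J^l=0$ for $l>k$, since $s$ has rank at most $2k$.

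**Lemma 5.2** *For every real $b$ and every $T$,*

$$\prod_{i\notin T}(1+b^2\xi_i)=\sum_{l\ge0}\frac{b^{2l}}{l!^2}\,\big\|\Lambda(I+ibX^T)J^l\omega_T\big\|^2.\tag{9}$$

*Proof.* Consider the inner product $N(v,v')=v^T(I+b^2XX^T)v'$ on the range of $Q_T$. Choose an $N$-orthonormal basis $v_1,v_2,\dots$ of this space in which $s$ is block diagonal, with $s(v_{2r-1},v_{2r})=\mu_r$ and possibly one unpaired vector. Then $\omega_T=\alpha\,v_1\wedge v_2\wedge\cdots$. Comparing Gram determinants with respect to $N$ shows that $\alpha^2$ is the left side of (9).

For a set $S$ of pairs, let $v^{(S)}$ be the wedge of the basis with those pairs omitted. Then

$$\frac{J^l\omega_T}{l!}=\alpha\sum_{|S|=l}\Big(\prod_{r\in S}\mu_r\Big)v^{(S)}.$$

The Gram matrix of the vectors $(I+ibX^T)v_j$ is block diagonal, with unit diagonal and off-diagonal entries $\pm ib\mu_r$. Hence the vectors $\Lambda(I+ibX^T)v^{(S)}$ are mutually orthogonal, with squared norms $\prod_{r\notin S}(1-b^2\mu_r^2)$. The right side of (9) is thus

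$$\alpha^2\sum_S\prod_{r\in S}b^2\mu_r^2\prod_{r\notin S}(1-b^2\mu_r^2)=\alpha^2.\qquad∎$$

### 5.3. The Upper Bound

**Proposition 5.2** *If $t\ge k$, then $\varepsilon_t(\mathcal D)\le Ck^2/t^2$.*

*Proof.* For $t<8k$ this follows from proposition 4.1. Let $t\ge8k$, let $E$ have level $t$, and let $Y$ be as in (2). We may assume $\eta>0$, since otherwise $h_t(Y)\le\|Y\|=1$.

By proposition 5.1(a), every polynomial operator $O(X)$ of degree at most $2k$ satisfies

$$\sum_{|T|=j}w_T\|O\omega_T\|^2=\|O\Psi_j\|^2\in\Sigma_t.\tag{10}$$

For a vector $a$ we have $\|P_Ta\|=\|a\wedge\omega_T\|$ and $\|Q_Ta\|=\|\iota_a\omega_T\|$, where $\iota_a$ is contraction with $a$. Applying this to columns shows that the left side of (6), summed with the weights $w_T$, lies in $\Sigma_t$. Therefore

$$2E\big[w(\langle Y,X\rangle-1)\big]\le\eta^2(K-kEw),\qquad K=E\sum_Tw_T\Big(|T|+\frac2\eta\operatorname{tr}(Q_TX)\Big).\tag{11}$$

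To bound $K$, define

$$g(\beta)=\bigoplus_{j=0}^k(1+i\beta)^j\,\Lambda\Big(I+\frac{2i\beta}\eta X^T\Big)\Psi_j.$$

On $\mathcal D$ this has degree at most $k$ in $\beta$. Indeed, the columns of $\Psi_j$ are combinations of the $\omega_T$ with $|T|=j$ and $w_T\ne0$. Such a set $T$ lies in the support of $\xi$. So at most $k-j$ of the vectors $X^Tu_r$ with $r\notin T$ are nonzero, and $\bigwedge_{r\notin T}(u_r+ibX^Tu_r)$ has degree at most $k-j$ in $b$. Differentiating the same wedge product at zero gives

$$|E\langle g'(0),g(0)\rangle|=|K|.$$

Now use lemma 5.2 with $b=2\beta/\eta$. On $\mathcal D$, each of $\Lambda(I+ibX^T)$ and $J^l$ has degree at most $k$ in $X$. By (10), the terms of (9) with $l\ge1$ therefore give elements of $\Sigma_t$ when summed with the weights $w_T(1+\beta^2)^{|T|}$. The term $l=0$ gives $\|g(\beta)\|^2$. With $\delta=4/(\eta m)^2$, proposition 5.1(c) yields

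$$\|g(\beta)\|_E^2\le E\sum_Tw_T(1+\beta^2)^{|T|}\prod_{i\notin T}(1+\delta\beta^2m^2\xi_i)\le(1+3\tau)\big(1+(1+\delta)\beta^2\big)^k.$$

By lemma 4.2 and the Cauchy–Schwarz inequality,

$$K\le(1+3\tau)\,k\sqrt{1+\delta}\le(1+3\tau)\,k\,(1+\delta/2).$$

Insert this into (11), and use $Ew\ge1-\tau$, $k\eta^2\le1$ and $\tau\le\frac14$. We obtain

$$E\big[w(\langle Y,X\rangle-1)\big]\le2\tau+\frac{2k}{m^2}.$$

Propositions 4.1 and 5.1(b) bound the remainder:

$$E\big[(1-w)(\langle Y,X\rangle-1)\big]\le\|1-w\|_E\,\|\langle Y,X\rangle-1\|_E\le3\tau.$$

Adding the two estimates and using (7),

$$h_t(Y)-1\le5\cdot4^{-D}+\frac{8e^2C_0^2k^2}{D^2}.$$

As $D\ge t/16$, this proves the proposition and completes the proof of theorem 2.1. ∎

## 6. Conclusions

We have shown that the theta body hierarchy recovers the $k$-support norm and the spectral $k$-support norm, in dimension $n>k$, precisely when $k\le2$. For $k\ge3$ the obstruction comes from directions at a distance of order $k/t$ from the points of cardinality or rank one. When also $n\ge2k$ and $t\ge k$, these directions determine the error up to an absolute constant, and it has order $(k/t)^2$ for both concepts.

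Two ranges remain open. For $k<n<2k$ we obtain the order $t^{-2}$, but our bounds differ by a factor of order $k/(n-k)$. We have also not determined how the error falls from $\sqrt{n/k}-1$ to a constant as $t$ passes from $k/2$ to $k$.
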